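# Enumerating the instantiations of a singly connected Bayesian network: a proof by counting

Claude

*Autonomous unpublished manuscript*

## Abstract

Many uses of Bayesian networks call for instantiations one at a time, most probable first. Srinivas and Nayak showed that in a singly connected network with total table size $S$ and maximum degree $D$, the $k$th instantiation can be generated with $O(SD^3k)$ further operations. We give a short, self-contained proof. After one sweep that rescales the tables, we arrange the nodes in a line. In each round a node receives one partial instantiation, stores its extensions, and passes on the best one it holds. This is correct because $k$ rounds supply $k$ sufficiently good candidates, of which at most $k-1$ have been used. Unsorted lists already give the original bound. First-in first-out queues give $O(S)$ operations per instantiation, independently of $k$, after $O(SD)$ setup. Evidence is handled within the same bounds. For multiply connected networks, the bounds grow by at most the number of joint states of a given loop cutset.

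## 1 INTRODUCTION

An *instantiation*, or *instance*, of a Bayesian network assigns a state to every node. In diagnosis and in language processing, instances serve as explanations of what has been observed. Pearl [1987] showed how to find the most probable instance of a *singly connected* network, one whose underlying undirected graph has no cycle. However, the best explanation may fail a later test, and we rarely know beforehand how many alternatives will be wanted. We therefore need to produce instances on demand, in decreasing order of probability.

Srinivas and Nayak [1996] solved this problem by passing lazily evaluated sorted lists between nodes. Let $Size(Y)$ be the number of entries in the table of node $Y$, and let $Size(B)$ be the total over the network $B$. Let $D$ be the largest number of neighbors of a node, or 1 if there are no arcs. Their main result is that, for singly connected $B$, the $k$th instance costs $O(Size(B)\,D^3k)$ operations once the earlier ones have been generated. They also handle evidence, and they handle arbitrary networks at the price of one run for each joint state of a loop cutset.

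In this paper we prove all of this by a counting argument. The earlier proofs that we know either rank the combinations of several sorted lists or conduct a best-first search among subproblems. Ours needs neither step. It also yields the stronger bound of $O(Size(B))$ per instance for singly connected networks, after $O(Size(B)\,D)$ setup. Throughout, arithmetic operations, comparisons and memory accesses have unit cost. "Decreasing" allows ties, and instances of probability zero are included.

The algorithm has two phases. Section 2 rescales the tables, and Section 3 generates the instances and proves that their order is correct. Section 4 counts the operations. Section 5 treats evidence and multiply connected networks, and Section 6 traces a small example. Section 7 credits the ideas we borrow and compares our proof with earlier ones. Section 8 concludes.

## 2 PREPARING THE NETWORK

Let $B$ be singly connected, with $n$ nodes. An *entry* of a node's table is a joint state of the node and its parents, and the table gives each entry a value. An instance selects one entry from each table. Its *weight* is the product of the selected values, which in a Bayesian network is its probability. We assume only that the values are nonnegative, a generality that Section 5 will use.

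### 2.1 WHAT ARE THE PARTIAL INSTANCES?

As in [Srinivas and Nayak, 1996], we add a dummy node $Y_0$ with a single state of value 1. We make it a parent of one node in each connected component. This changes no weight and no table size, and the underlying graph becomes a tree.

Number the nodes $Y_0,Y_1,\ldots,Y_n$ in the order in which a depth-first traversal from $Y_0$ first reaches them, ignoring arc directions. Each $Y_i$ with $i\ge1$ then has exactly one earlier neighbor, $Y_{p(i)}$. Let $X_i$ be the tail of the arc between these two nodes. Both of their tables mention $X_i$. We say that an entry of one *agrees* with an entry of the other if they give $X_i$ the same state.

An *$i$-prefix* is a sequence $(e_0,\ldots,e_i)$, where $e_j$ is an entry of $Y_j$ and $e_j$ agrees with $e_{p(j)}$ for $1\le j\le i$. It is an *extension* of the prefix $(e_0,\ldots,e_{i-1})$.

The $n$-prefixes are just the instances. The entries selected by an instance clearly agree. Conversely, given an $n$-prefix, put each node in the state named by its own entry. Agreement along every arc says that this instance selects exactly the given entries.

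### 2.2 RESCALING THE TABLES

Write $t_i(e)$ for the value of entry $e$ of $Y_i$. The procedure in Figure 1 modifies these values in place.

---

**begin Rescale**

For $i=n,n-1,\ldots,1$, and for each state $s$ of $X_i$:

1. Let $m$ be the largest value of $t_i$ on the entries with $X_i=s$.
2. Divide $t_i$ by $m$ on those entries. If $m=0$, set it to 1 on them instead.
3. Multiply $t_{p(i)}$ by $m$ on its entries with $X_i=s$.

**end Rescale**

Figure 1: The setup phase.

---

Steps 2 and 3 preserve the product $t_i(e)\,t_{p(i)}(e')$ for every agreeing pair $e,e'$. (When $m=0$, the affected products are zero both before and after.) Hence every instance keeps its weight.

From now on $t_i$ denotes the rescaled table, and the weight of a prefix is

$$w(e_0,\ldots,e_i)=t_0(e_0)\cdots t_i(e_i).$$

After iteration $i$, the largest value of $t_i$ for each state of $X_i$ is 1. Later iterations touch only tables of smaller index. So for every prefix $x$ that is not yet a full instance,

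$$w(x)=\max\{\,w(z): z\text{ is an extension of }x\,\}.\tag{1}$$

## 3 GENERATING ONE INSTANCE PER ROUND

Each node $Y_i$ with $i\ge1$ keeps a *pool* $Q_i$ of $i$-prefixes, initially empty. We call the procedure in Figure 2 repeatedly, and refer to the $k$th call as *round $k$*. Step 1 is *stage* 0, and iteration $i$ of Step 2 is stage $i$. A stage *passes on* the value that it leaves in $x$.

---

**begin Next-instance**

1. In the first round, let $x$ be the unique 0-prefix. In later rounds, let $x$ be *nil*.
2. For $i=1,\ldots,n$:

   (a) If $x$ is not *nil*, add all extensions of $x$ to $Q_i$.

   (b) Remove a heaviest member of $Q_i$ and call it $x$. If $Q_i$ is empty, let $x$ be *nil*.

3. Return $x$.

**end Next-instance**

Figure 2: One round. Ties may be broken arbitrarily.

---

**Lemma.** *In successive rounds, stage $i$ passes on all the $i$-prefixes, once each and in decreasing order of weight. After that it passes on nil.*

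*Proof.* This is clear for $i=0$. Assume it for stage $i-1$, and let $x_1,x_2,\ldots$ be the prefixes which that stage passes on in rounds $1,2,\ldots$ Each $i$-prefix extends exactly one of them, so it enters $Q_i$ exactly once.

Consider $Q_i$ in round $k$, just before Step 2(b). Suppose that some $i$-prefix $z$ has not yet entered. Then $z$ extends some $x_\ell$ with $\ell>k$. By (1), each of $x_1,\ldots,x_k$ has an extension of its own weight, and

$$w(x_1)\ge\cdots\ge w(x_k)\ge w(x_\ell)\ge w(z).$$

These $k$ extensions have all entered the pool, and at most $k-1$ prefixes have left it. So the pool still contains a prefix at least as heavy as $z$.

Thus, as long as some $i$-prefixes have not been passed on, the pool contains a heaviest one among them, and Step 2(b) passes such a prefix on. Afterwards the pool is empty. ∎

Taking $i=n$ shows that **Next-instance** enumerates the instances in decreasing order of weight.

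## 4 COMPLEXITY OF THE ALGORITHM

**Setup.** Iteration $i$ of **Rescale** handles all states $s$ together in a constant number of passes over $t_i$ and $t_{p(i)}$. Each table takes part in one iteration for each neighbor of its node. An original node now has at most $D+1$ neighbors, and the dummy has one entry and at most $n\le Size(B)$ neighbors. The setup therefore costs $O(Size(B)\,D)$. This also pays for writing out each entry as a tuple of states.

**Storing prefixes.** To avoid copying, we store an $i$-prefix as its weight, its last entry, and two pointers. The first points to its initial $(i-1)$-prefix and the second to its initial $p(i)$-prefix. The first pointers let us write out an instance in $O(n)$ steps.

To extend $x$, stage $i$ must find the initial $p(i)$-prefix of $x$. In a depth-first numbering, $Y_{p(i)}$ lies on the path from $Y_{i-1}$ to $Y_0$. So it suffices to follow $d_{i-1}-d_i+1$ second pointers, where $d_j$ is the distance from $Y_j$ to $Y_0$. These nonnegative counts sum to $n-d_n\le n$. One pass over the table of $Y_i$ then creates all extensions of $x$. Hence Step 2(a) costs $O(Size(B))$ over a whole round.

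**Finding a heaviest member.** In round $k$, the pool $Q_i$ has at most $k\,Size(Y_i)$ members. If we simply scan every pool, the round costs $O(Size(B)\,k)$. This already proves the bound of Srinivas and Nayak.

To remove the factor $k$, store $Q_i$ as one first-in first-out queue for each entry $e$ of $Y_i$, holding the prefixes that end in $e$. The extension of $x$ by $e$ has weight $w(x)\,t_i(e)$, and by the Lemma the prefixes $x$ arrive in decreasing order of weight. Each queue is therefore sorted automatically. Step 2(b) need only compare the fronts of $Size(Y_i)$ queues. We have proved the following.

**Theorem.** *Let $B$ be a singly connected network with nonnegative tables. After $O(Size(B)\,D)$ setup operations, its instances can be enumerated in decreasing order of weight, each exactly once, with $O(Size(B))$ operations per instance in the worst case.*

The original algorithm only multiplies and compares probabilities. We can keep to that restriction at a constant factor in cost, by storing quotients as numerator–denominator pairs and comparing them by cross-multiplication.

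## 5 EVIDENCE AND MULTIPLY CONNECTED NETWORKS

We use the same two reductions as [Srinivas and Nayak, 1996].

Given evidence of positive probability, restrict each observed node to its observed state in every table. The remaining instances are those consistent with the evidence, and their weights are proportional to their posterior probabilities. The Theorem does not require normalized tables, so for singly connected networks it applies unchanged.

Now let $B$ be arbitrary. Suppose we are given a *loop cutset* $C$, that is, a set of nodes such that deleting their outgoing arcs leaves a singly connected network. Let $Size(C)$ be the number of joint states of $C$. For each joint state $c$, restrict the tables to $c$. The nodes of $C$ now have one state each, so their outgoing arcs can be dropped. The result is a singly connected network $B_c$, no larger than $B$. Its instances are the instances of $B$ consistent with $c$, with the same weights.

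Apply the Theorem to every $B_c$, and hold the first unreported instance of each. On each request, report the heaviest instance held and replace it by its successor, if there is one. This gives the following.

**Corollary.** *Let $B$ be a Bayesian network with a given loop cutset $C$, and with optional evidence of positive probability. The instances consistent with the evidence can be enumerated in decreasing order of posterior probability, with $O(Size(C)\,Size(B)\,D)$ setup operations and $O(Size(C)+Size(B))$ operations per instance.*

Both costs lie within the bound $O(Size(C)\,Size(B)\,D^3k)$ of Srinivas and Nayak for every $k\ge1$.

## 6 AN EXAMPLE

Take the network $U\to V$ with binary nodes, where

$$P(u_1)=0.6,\qquad P(v_1\mid u_1)=0.55,\qquad P(v_1\mid u_2)=0.9.$$

Let $Y_1=U$ and $Y_2=V$. After rescaling, the 1-prefixes $u_1$ and $u_2$ have weights 0.33 and 0.36. Table 1 follows stage 2. The poor instance $u_2v_2$ enters in the first round and waits until the last.

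Table 1: The four rounds at stage 2.

| Round | Received | Added to $Q_2$ | Returned |
|---|---|---|---|
| 1 | $u_2$ (0.36) | $u_2v_1$ (0.36), $u_2v_2$ (0.04) | $u_2v_1$ |
| 2 | $u_1$ (0.33) | $u_1v_1$ (0.33), $u_1v_2$ (0.27) | $u_1v_1$ |
| 3 | *nil* | none | $u_1v_2$ |
| 4 | *nil* | none | $u_2v_2$ |

## 7 RELATED WORK

One family of earlier proofs computes a ranked list for each subnetwork. It includes [Srinivas and Nayak, 1996] and the recursive algorithm analyzed in [Tziavelis *et al.*, 2022]. Where branches meet, these methods must rank the Cartesian product of several sorted lists. Srinivas and Nayak do so by maintaining a fringe of undominated cells in a multidimensional array. Each of our stages receives a single list, however the network branches, so this problem does not arise.

A second family repeatedly partitions the set of instances; see the survey [Eppstein, 2014]. Used directly, the method of [Lawler, 1972] solves up to $n$ constrained optimization problems per output. Nilsson [1998] and Tziavelis *et al.* [2020; 2022] avoid this by showing how to obtain the optimum of each part from one dynamic program. The binary partitions of [Gabow, 1977] need only two subproblems per output, but require a routine for the second-best solution under constraints. In each case one describes the parts, shows that they remain a partition, optimizes within them, and keeps them in a priority queue. Our proof has no constrained subproblems and no second-best routine, and it reaches a bound independent of $k$ without a heap.

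Dechter *et al.* [2012] follow variable elimination with a version of A* that returns several solutions. Their exact heuristic plays the role of our Equation (1). Analyzing such a search requires both its correctness and a bound on the nodes it expands. In Figure 2 the loop itself fixes the work at no more than one expansion per stage, regardless of ties. We claim no gain in speed over this later literature. In particular, [Tziavelis *et al.*, 2022] gives sharper bounds when the tables are large.

Our ingredients have precedents. **Rescale** is a normalized form of the inward maximization pass of [Pearl, 1987], and is the multiplicative analogue of the detour costs in [Eppstein, 1998]. Merging scaled copies of a sorted stream is familiar from the treatment of Hamming's problem in [Dijkstra, 1976].

The work closest to Section 3 concerns beam search. Kool *et al.* [2019] use the fact that a beam of fixed width $k$ finds the $k$ best leaves of a tree when each node is scored by its best leaf. Vadlamudi *et al.* [2013] widen a beam incrementally. The rule in Steps 2(a) and 2(b) is the one by which Lemons *et al.* [2022] fill the slots of their monotonic beam search, for which they prove that a wider beam never returns a worse solution. What we add is the counting argument that, under (1), this rule sorts every level exactly. The enumeration theorem and the sufficiency of first-in first-out queues both follow from it.

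## 8 CONCLUSION

We have reproved the enumeration result of Srinivas and Nayak, including its extensions to evidence and loop cutsets, with a cost per instance that does not grow as the enumeration proceeds. Correctness rests on two facts. After rescaling, every partial instance weighs as much as its best extension. And a pool that has received $k$ best extensions, while giving up at most $k-1$ members, still holds one of them.
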